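# EVERY DISTILLATION NODE COUNTS: AN EXPONENTIAL HIERARCHY FOR LINEAR REFORMULATIONS OF MANUFACTURING NETWORK FLOWS

Claude

*Autonomous unpublished manuscript*

The manufacturing network flow model of Fang and Qi adds distillation and combination nodes to an ordinary network. We ask whether a linear reformulation can make do with fewer of these nodes. For every fixed $r\ge1$, we construct acyclic, uncapacitated distribution networks with $r$ distillation nodes and $m$ arcs such that every linear reformulation with fewer than $r$ distillation and combination nodes has size $2^{\Omega(m)}$. This is best possible up to the constant in the exponent. For $r\ge2$, the bound persists when the reformulation may use any number of gain arcs and up to $\varepsilon_r m$ arbitrary side constraints, for some $\varepsilon_r>0$. It then holds even for models that only test the optimality of one given flow. The bounds are unconditional. They concern the size of models and not the running time of algorithms.

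*Keywords:* Network flow; Manufacturing; Processing network; Extended formulation; Lower bound

## 1 INTRODUCTION

Fang and Qi [5] introduced *manufacturing network flows* (MNF) because fixed-ratio distilling and assembly are awkward to express in an ordinary network. Their simplex method treats the minimum distribution cost problem as a network problem with extra linear constraints. They closed by asking whether classical optimality results and strongly polynomial algorithms carry over to the new model.

Such networks can express arbitrary linear programs [9]; see also [2,8] on the complexity of flows with ratio constraints. On the other hand, strongly polynomial algorithms exist for ordinary networks [13], for networks with gains [3], and for ordinary networks with a fixed number of side variables or side constraints [2,11]. A natural way to improve on [5] is therefore to rewrite the network first, spending extra arcs to save distillation nodes. In this paper, we show that saving even one such node can cost exponentially many arcs.

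The closest earlier work we know is that of Fiorini and Pashkovich [6]. They proved that an *uncapacitated ordinary* network needs $\Omega(2^n/\sqrt n)$ arcs to project onto the perfect matching polytope of $K_{n,n}$. Hertrich and Stargalla [7] proved an exponential bound for that polytope in tropical circuits with scalar multiplication. Neither result covers capacitated models, and neither distinguishes $r$ special nodes from $r-1$. We borrow two ideas from [6]: making the projection nonnegative by Farkas' lemma, and reading off from a partial flow which vertices a partial matching covers. We extend them to capacities, gains, side constraints and one branching node, and we add an induction that removes the branching nodes one at a time.

Sections 2 and 3 define the models. Section 4 constructs the networks. Sections 5 and 6 prove the lower bound for a basic cone, and Section 7 derives the main result, Theorem 7.2, for $r\ge2$. Section 8 treats $r=1$, where our bound allows neither gains nor side constraints, and draws three consequences:

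- The number of distillation nodes gives an exponential hierarchy.
- The number of extra constraints in [5] is optimal up to a constant factor, in the worst case, among linear reformulations of subexponential size.
- The negative cycle criterion has no extension of subexponential size with arc lengths linear in the costs.

Section 9 contains some final remarks.

## 2 NODES AND COLUMNS

We recall the nodes of [5]. Flow is conserved at *O*-nodes, supplied at *S*-nodes and collected at *T*-nodes. An *I*-node may have a bounded imbalance. A *D*-node has one input arc, and each output arc carries a fixed positive multiple of the input. A *C*-node has one output arc, and each input arc carries a fixed positive multiple of the output.

We call a *D*-node with at least two outputs, or a *C*-node with at least two inputs, a *branching node*. The other *C*- and *D*-nodes are just gains. In a general MNF network we allow directed cycles, arbitrary positive real ratios, finite lower bounds, and finite or infinite upper bounds.

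Our examples are much more special. A *distribution network* $G$ has one source $s$, together with *O*-, *D*- and *T*-nodes. The ratios at each *D*-node sum to one, and each *T*-node $j$ must receive at least $d_j>0$. There are no upper bounds. This is the setting of problem (6.1) in [5]. Let $P(G)$ be the polyhedron of feasible flows, with the supply $x_s$ as one coordinate.

It is convenient to describe models by their columns. A *system* is a polyhedron

$$Q=\{y:\ My=b,\ Hy=h,\ y\ge0\}. \tag{2.1}$$

A *cone system* is a cone

$$C=\{y:\ My=0,\ Hy=0,\ y_a\ge0\ \ \forall a\in J\}, \tag{2.2}$$

where the variables outside $J$ are free. All data are real. The rows of $H$ are arbitrary and are called *side constraints*. The *size* is the larger of the numbers of rows and columns of $M$.

A column is *simple* if it has at most one positive entry and at most one negative entry. It is *one-sided* if it has at most one positive entry or at most one negative entry. We use two types of systems and cone systems.

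1. *Type* I($k$). All columns of $M$ are simple, except for at most $k$ exceptional columns, which are one-sided.
2. *Type* II($k$). All columns of $M$ have at most two nonzero entries, except for at most $k$ exceptional columns, which are arbitrary.

A face of (2.1) or (2.2) is obtained by setting some sign-constrained variables to zero, that is, by deleting columns. This preserves the type and does not increase the size.

**LEMMA 2.1 (Column Form)** *Consider an MNF network $(N,A)$ with at most $k$ branching nodes and $q$ additional linear equations or inequalities. Its feasible set is an affine image of a system of type* I($k$) *with $q$ side constraints and size at most $4(|N|+|A|)+q$. If there are no C- or D-nodes, then $M$ is totally unimodular.*

*Proof* Replace each arc by a path of three arcs through two new *O*-nodes, and put its bounds on the middle arc. Delete each *C*- or *D*-node, and express the flows on its incident arcs through one nonnegative variable. The column of this variable is one-sided, and it is simple unless the node is branching. Every other column is simple with entries $0,\pm1$.

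Shift all lower bounds to zero. For each finite upper bound $y_a\le u$, add a row $y_a+y_a'=u$ with $y'_a\ge0$. If $y_a$ has a $+1$ in an old row, subtract the new row from that row. The columns of $y_a$ and $y_a'$ are then simple with entries $0,\pm1$, and no other column changes. Finally, give each additional inequality a slack variable, whose column in $M$ is zero.

There are at most $2|N|+3|A|$ rows and $2|N|+4|A|+q$ columns. A matrix of simple $0,\pm1$ columns is totally unimodular. ■

## 3 REFORMULATIONS AND OPTIMALITY TESTS

Let $G$ be a distribution network and $P=P(G)$. We write $c>0$ if every coordinate of the cost vector $c$ is positive. We consider two ways of replacing $G$ by another model.

**A. Linear reformulation.** This is a system $Q$ with an affine map $\pi$ such that

$$\min_{x\in P}c^Tx=\min_{y\in Q}c^T\pi(y)\qquad\forall c>0. \tag{3.1}$$

Every extended formulation, meaning $\pi(Q)=P$, is an example. We do not require that $Q$ and $\pi$ be efficiently computable.

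**B. Optimality test.** Given $x^\circ\in P$, this is a cone system $C$ with a linear map $\pi$ such that, for all $c>0$,

$$x^\circ\text{ minimizes }c^Tx\text{ over }P\iff c^T\pi(y)\ge0\quad\forall y\in C. \tag{3.2}$$

For an ordinary network, the circulations of the residual graph form such a test, and (3.2) is the negative cycle criterion [1].

Call a flow *exact* if it meets every demand with equality. Let $P_0$ be the set of exact flows.

**LEMMA 3.1 (Exact Flows)** *Let $G$ be acyclic and $x^\circ\in P_0$. Then,*

(i) *in any linear reformulation, some face of $Q$ is mapped onto $P_0$;*

(ii) *any linear reformulation yields an optimality test for $x^\circ$ with the same $M$ and $H$;*

(iii) *in any optimality test for $x^\circ$, some face of $C$ is mapped onto $\operatorname{cone}(P_0-x^\circ)$.*

*Proof* Choose node levels $\lambda$ that increase strictly along arcs, with $\lambda(s)=0$ and $\lambda=1$ at all *T*-nodes. Put $c^\circ_s=1$ and $c^\circ_{ij}=\lambda(j)-\lambda(i)$. Flow is conserved at *O*- and *D*-nodes, so $(c^\circ)^Tx$ is twice the total delivery. Hence $c^\circ>0$, and its minimizers over $P$ form $P_0$.

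(i) Let $Q_0$ be the face of $Q$ minimizing $(c^\circ)^T\pi(y)$, and let $c$ be any vector. For small $\varepsilon>0$, (3.1) applies to $c^\circ+\varepsilon c$. Both minima are attained at vertices, and for small $\varepsilon$ these vertices lie in $P_0$ and $Q_0$. Thus $c$ has the same minimum over $P_0$ and $\pi(Q_0)$. Since $c$ was arbitrary, the two polyhedra coincide.

(ii) By (i), there is $y^\circ\in Q$ with $\pi(y^\circ)=x^\circ$. By (3.1), $x^\circ$ is optimal exactly when $y^\circ$ is. Take (2.2) with $J=\{a:y_a^\circ=0\}$, together with the linear part of $\pi$.

(iii) Suppose $c^\circ$ is nonnegative on a polyhedral cone $K$. By checking finitely many generators, we see that a vector $c$ is nonnegative on $K\cap(c^\circ)^\perp$ if and only if $c^\circ+\varepsilon c$ is nonnegative on $K$ for all small $\varepsilon>0$. Apply this to $K=\operatorname{cone}(P-x^\circ)$ and to $K=\pi(C)$. By (3.2), their intersections with $(c^\circ)^\perp$ have the same dual cone, so they are equal. The first intersection is $\operatorname{cone}(P_0-x^\circ)$. The second is the image of a face of $C$. ■

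## 4 A FAMILY OF DISTRIBUTION NETWORKS

Let $\Gamma=(U,V,E)$ be a simple $\Delta$-regular bipartite graph with $|U|=|V|=n$. We call $\Gamma$ *admissible* if $n\ge8000$, $\Delta\ge4$, and the number of edges between any $U'\subseteq U$ and $V'\subseteq V$ is at most

$$\frac{\Delta|U'||V'|}{n}+\frac{\Delta}{16}\sqrt{|U'||V'|}. \tag{4.1}$$

For example, $K_{n,n}$ is admissible when $n\ge8000$. There are also sparse examples. Marcus, Spielman and Srivastava [10] showed that repeated 2-lifts of $K_{\Delta,\Delta}$ can be chosen so that all nontrivial eigenvalues have absolute value at most $2\sqrt{\Delta-1}$. For $\Delta=1024$ this is below $\Delta/16$, and the expander mixing lemma gives (4.1). So admissible graphs of degree $1024$ exist for every $n=2^i$ with $i\ge13$.

For $k\ge1$, the network $G_k(\Gamma)$ consists of the following parts.

1. There are a source $s$, *D*-nodes $D_0,\dots,D_k$, and a *T*-node $t_0$ of demand 1. The source has an arc to each $D_i$ and to $t_0$.
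2. For $j=1,\dots,k$, block $j$ has an *O*-node $u^j$ for each $u\in U$, and a *T*-node $v^j$ of demand 1 for each $v\in V$. It has an arc $(u^j,v^j)$ for each $uv\in E$.
3. Each $u^j$ also has an arc to $t_0$ and an arc to a private *T*-node of demand $j$.
4. The node $D_i$ has an output arc to every $u^j$ with $j>i$. If $i\ge1$, it also has an output arc to every $v^i$. It splits its input equally among its outputs.

This network is acyclic, and no path passes through two *D*-nodes. It has $k+1$ *D*-nodes and

$$m=k+2+kn\left(\Delta+3+\tfrac{k+1}{2}\right) \tag{4.2}$$

arcs. When $n$ is a power of two, we also consider the network $G_1'(\Gamma)$. It is obtained from $G_1(\Gamma)$ by replacing each of the two *D*-nodes by a complete binary tree of $n-1$ *D*-nodes with ratios $\frac12,\frac12$.

Let $z_i$ be the flow on each output arc of $D_i$. Let $X^j_{uv}$ be the flow on $(u^j,v^j)$, and let $w^j_u$ be the flow on $(u^j,t_0)$. Put $\alpha_j=z_0+\dots+z_{j-1}-j$ for $1\le j\le k+1$. For an exact flow, the equations at $u^j$ and $v^j$ read

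$$\sum_vX^j_{uv}+w^j_u=\alpha_j\quad\forall u\in U,\qquad\sum_uX^j_{uv}=\alpha_j-\alpha_{j+1}\quad\forall v\in V. \tag{4.3}$$

Let $K_k$ be the cone of all $(X^j,w^j)_{j=1}^k\ge0$ that satisfy (4.3) for some real $\alpha_1,\dots,\alpha_{k+1}$. Let $x^\circ$ be the exact flow with $X=0$, $w=0$ and all $z_i=1$. It is the only exact flow with $X=0$ and $w=0$, so it is a basic feasible solution.

The *matching cone* $\mathcal B$ consists of all $X\in\Re^E_+$ whose $2n$ vertex sums are equal.

**LEMMA 4.1 (Structure of the Cones)**

(i) *For $G_k(\Gamma)$, and for $G'_1(\Gamma)$ with $k=1$, the projection of $\operatorname{cone}(P_0-x^\circ)$ onto the coordinates $(X,w)$ is $K_k$.*

(ii) *The face $\Phi$ of $K_k$ defined by $w^1=0$ consists of the points with $X^1\in\mathcal B$ and all other coordinates zero.*

(iii) *For $k\ge2$, the map $\psi$ that drops block 1 sends $K_k$ onto $K_{k-1}$ and sends $\Phi$ to $0$.*

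*Proof* (i) Exact flows satisfy (4.3). Conversely, take a point of $K_k$ and put $z_0=1+\alpha_1$ and $z_j=1-\alpha_j+\alpha_{j+1}$. After scaling the point down, all $z_i$ are nonnegative and $\sum_{j,u}w^j_u\le1$. The arc $(s,t_0)$ supplies the rest of the demand at $t_0$, and we obtain an exact flow.

(ii) Summing (4.3) gives $\sum_uw^j_u=n\alpha_{j+1}$. So $w^1=0$ forces $\alpha_2=0$. Then block 2 vanishes and $\alpha_3=0$, and so on. What remains of (4.3) says that $X^1\in\mathcal B$.

(iii) Any solution for blocks $2,\dots,k$ extends by $X^1=0$ and $w^1_u=\alpha_1=\alpha_2$. The last assertion follows from (ii). ■

## 5 SWEEPING A FLOW

A *sweep* of a vector $y$ is a sequence $0=y^0,y^1,\dots,y^T=y$ in which each step changes exactly one coordinate, moving it toward its final value without passing it. For example, a flow around a cycle can be swept arc by arc, and at most two nodes are out of balance at any time.

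With a branching node, many nodes can be out of balance at once. The next lemma shows that the imbalance still has a short description.

**LEMMA 5.1 (Sweeps)** *Let $M$ have at most $\nu\ge1$ rows and be of type* I(1) *or* II(0). *There is a family of at most $(\nu+1)^7$ subspaces, each of dimension at most 7, with the following property. Every $y$ with $My=0$ has a sweep in which each $My^t$ lies in a member of the family.*

*Proof* Let $g$ be the exceptional column, with $g=0$ if there is none. Let $g^{[i]}$ be $g$ with its entries in rows after $i$ replaced by zeros, so that $g^{[0]}=0$. The family consists of the subspaces spanned by one $g^{[i]}$ and at most six unit vectors. It has at most $(\nu+1)^7$ members, and it is unchanged if columns of $M$, or $M$ itself, are negated.

We may therefore assume that $y\ge0$ and that $g$ has no negative entry outside some row $\rho$. Let $y_*$ be the variable of $g$. Replace $g$ by *stubs*: for each row $v$ with $g_v\ne0$, introduce the column $\operatorname{sign}(g_v)e_v$ with weight $y_*|g_v|$. We obtain a matrix $\hat M$ with at most two nonzero entries per column, and a vector $\hat y\ge0$ with $\hat M\hat y=0$.

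Write $\hat y$ as a sum of extreme vectors of the cone $\{z\ge0:\hat Mz=0\}$, which we call *pieces*. The support of a piece is a minimal dependent set of columns.

*Structure of a piece.* A zero column is a piece by itself and causes no imbalance. Consider any other piece. Suppose it has $\ell$ columns, that $\sigma$ of them have a single nonzero entry, and that they meet $p$ rows. Regard the rows as vertices and the columns as edges, where a single-entry column has a loose end. Every vertex has degree at least two, and minimality gives $\ell\le p+1$. Hence

$$\sigma+\sum_v(\deg v-2)=2\ell-2p\le2. \tag{5.1}$$

So at most two vertices have degree above two, and there are at most two stubs.

Suppose there are two stubs. Then $M$ is of type I(1), all degrees equal two, and every other column of the piece has one positive and one negative entry. Each row also has one positive and one negative entry, because it balances. Counting signs shows that the two stubs have opposite signs. Thus a piece contains at most one positive stub.

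*Sweeping a piece.* Split its edges into maximal trails whose inner vertices have degree two. Add the trails one after another, edge by edge, each edge with its weight in the piece. A vertex can be out of balance only if it has degree above two or is an end of the current partial trail. At most four vertices are of these kinds.

*Ordering the pieces.* First sweep the pieces that have no positive stub, and put $i=0$ during this phase. Then, for $i=1,2,\dots$, sweep the pieces whose positive stub is in row $i$.

During phase $i$, the positive stubs in earlier rows have their full weight, and those in later rows have weight zero. So the stubs contribute $y_*g^{[i]}$ plus a vector supported on rows $i$ and $\rho$. The total imbalance is supported on at most four rows. Therefore the contribution of the original columns lies in the span of $g^{[i]}$ and six unit vectors.

Now discard the stubs and the steps that change them. If $y_*>0$, add a last step that raises the exceptional variable to $y_*$, after which the imbalance is zero. This is the required sweep. ■

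## 6 THE MATCHING CONE

We use the theorem of Egorychev and Falikman [4] that a doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$. It shows that $\Gamma$ has at least $(\Delta/e)^n$ perfect matchings.

**THEOREM 6.1 (Lower Bound for the Matching Cone)** *Let $\Gamma$ be admissible. Let $C$ be a cone system of type* I(1) *or* II(0) *with size $\nu$ and $q\le n/1000$ side constraints. If a linear map $\pi$ sends $C$ onto $\mathcal B$, then $\nu\ge2^{n/150}$.*

*Proof* We assign a short certificate to each perfect matching, and then show that few matchings share a certificate.

*Step 1: Labels.* Delete every variable in $J$ that vanishes on all of $C$. Then some point of $C$ is positive on all of $J$, so $C$ spans the space $Z=\{y:My=0,\ Hy=0\}$.

Each coordinate $\pi_e$ is nonnegative on $C$. By Farkas' lemma, it agrees on $Z$ with a form $\sum_{a\in J}p_{ea}y_a$ in which all $p_{ea}\ge0$. Redefine $\pi$ by these forms. Give column $a$ the label set $L(a)=\{e:p_{ea}>0\}$, with $L(a)=\emptyset$ for $a\notin J$.

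For $X\in\Re^E$, let $\partial X\in\Re^{U\cup V}$ be its vector of vertex sums. The map $\partial\pi$ sends $C$, and hence $Z$, into $\Re\mathbf 1$. Modulo $\Re\mathbf 1$ it therefore factors through $(My,Hy)$. That is, there are matrices $R$ and $R'$ such that

$$\partial\pi(y)\in RMy+R'Hy+\Re\mathbf 1\qquad\text{for every vector }y. \tag{6.1}$$

*Step 2: Few vertex sets occur.* For each perfect matching $F$, fix $y\in C$ such that $\pi(y)$ is the incidence vector of $F$. Fix a sweep of $y$ from Lemma 5.1, and let $L_t$ be the support of $\pi(y^t)$. No cancellation occurs in $\pi(y^t)$, so

$$\emptyset=L_0\subseteq L_1\subseteq\dots\subseteq L_T=F,$$

and $L_{t+1}=L_t\cup L(a)$ when that step changes coordinate $a$.

Write $[L]$ for the set of vertices covered by an edge set $L$. Then $[L_t]$ is the support of $\partial\pi(y^t)$. By Lemma 5.1 and (6.1), this vector lies in one of $(\nu+1)^7$ fixed subspaces of $\Re^{2n}$, each of dimension at most $q+8\le n/500$.

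The vectors of a subspace of dimension $d$ in $\Re^{2n}$ have at most $\sum_{i\le d}\binom{2n}{i}$ different supports. Indeed, view the coordinates as linear forms on the subspace. Those that vanish at a given vector are exactly those in the span of some at most $d$ of them.

The binary entropy of $1/1000$ is below $0.0115$. So, over all $F$ and $t$, the number of different sets $[L_t]$ is at most

$$(\nu+1)^7\,2^{0.023n}. \tag{6.2}$$

*Step 3: Certificates.* For $i=1,2,3$, let $t_i$ be the last index with $|L_{t_i}|\le in/4$. Put $S_i=[L_{t_i}]$, and let $a_i$ be the coordinate changed in the next step. The *certificate* of $F$ is $(S_1,a_1,S_2,a_2,S_3,a_3)$. By (6.2), the number of certificates is at most

$$(\nu+1)^{24}\,2^{0.069n}. \tag{6.3}$$

With $S_4=U\cup V$, a certificate determines four disjoint sets

$$W_1=S_1,\qquad W_i=S_i\setminus\bigl(S_{i-1}\cup[L(a_{i-1})]\bigr)\quad(i=2,3,4).$$

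Let $F$ have this certificate. Each $W_i$ is the vertex set of a subset of $F$, say of $\beta_i$ edges. We have $\beta_i\le n/4$, because $L_{t_i}\cup L(a_i)$ has more than $in/4$ edges for $i=1,2,3$. Every vertex outside the four sets is covered by $L(a_1)\cup L(a_2)\cup L(a_3)\subseteq F$, so the certificate determines its partner.

*Step 4: Counting.* For $u\in U\cap W_i$, let $f(u)$ be the number of neighbours of $u$ in $W_i$. For the other $u\in U$, let $f(u)=1$. At most $\prod_uf(u)$ matchings have the given certificate. By (4.1) and $\Delta\ge4$,

$$\sum_{u\in U}f(u)\le\sum_{i=1}^4\left(\frac\Delta4+\frac\Delta{16}\right)\beta_i+\Bigl(n-\sum_{i=1}^4\beta_i\Bigr)\le\frac{5\Delta}{16}\,n.$$

The inequality of arithmetic and geometric means gives $\prod_uf(u)\le(5\Delta/16)^n$. Hence there are at least $(16/(5e))^n\ge2^{0.235n}$ certificates.

Comparison with (6.3) gives $\nu+1\ge2^{0.166n/24}$. For $n\ge8000$ this is at least $4\cdot2^{n/150}$, and the theorem follows. ■

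## 7 REMOVING ONE NODE

We now pass from one exceptional column to any number. A small model of $K_k$ has to use an exceptional variable on the face $\Phi$. Once we project that face away, the variable can be fixed at zero, so each block consumes one exceptional column.

**THEOREM 7.1 (Lower Bound for $K_k$)** *Let $\Gamma$ be admissible and $k\ge1$. Let $C$ be a cone system of type* I($k$) *or* II($k-1$) *with at most $n/1000$ side constraints. If a linear map $\pi$ sends $C$ onto $K_k$, then $C$ has size at least $2^{n/150}$.*

*Proof* We use induction on $k$. The set $C_\Phi=\{y\in C:\pi(y)\in\Phi\}$ is a face of $C$. By Lemma 4.1(ii), it maps linearly onto $\mathcal B$. If $k=1$, Theorem 6.1 applies to this face.

Let $k\ge2$. If all exceptional variables vanish on $C_\Phi$, we delete their columns and again apply Theorem 6.1. Otherwise, choose $y^*\in C_\Phi$ and an exceptional column $a^*$ with $y^*_{a^*}\ne0$. Define

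$$C'=\{y:\ My=0,\ Hy=0,\ y_{a^*}=0,\ y_a\ge0\text{ for all }a\in J\text{ with }y^*_a=0\}.$$

After deleting column $a^*$, this is a cone system of type I($k-1$) or II($k-2$), respectively. It has the same number of side constraints and no larger size.

If $y\in C$, then $y-(y_{a^*}/y^*_{a^*})\,y^*\in C'$. If $y'\in C'$, then $y'+\tau y^*\in C$ for all large $\tau$. By Lemma 4.1(iii), $\psi\pi(y^*)=0$. Therefore

$$\psi\pi(C')=\psi\pi(C)=K_{k-1},$$

and the induction hypothesis applies to $C'$. ■

**THEOREM 7.2 (Main Lower Bound)** *Let $\Gamma$ be admissible and $k\ge1$. Consider a linear reformulation of $G_k(\Gamma)$, or an optimality test for its flow $x^\circ$. Suppose that it is of type* I($k$) *or* II($k-1$) *and has at most $n/1000$ side constraints. Then its size is at least $2^{n/150}$. The same holds for $G_1'(\Gamma)$ with $k=1$.*

*Proof* By Lemma 3.1(ii), it suffices to treat an optimality test. By Lemmas 3.1(iii) and 4.1(i), a face of its cone maps linearly onto $K_k$. Apply Theorem 7.1 to that face. ■

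For type I, both resources in the theorem are close to their limits. The network $G_k(\Gamma)$ itself gives a small system of type I($k+1$). Also, $D_k$ has exactly $n$ outputs, so $n-1$ side constraints can replace it. Hence $k$ cannot be raised to $k+1$, and $n/1000$ cannot be raised to $n-1$.

## 8 THE HIERARCHY AND ITS CONSEQUENCES

It remains to separate one *D*-node from none. Here we count subset sums, in the spirit of the lower bounds of Shoup and Smolensky [12] for linear circuits.

Let $G_0(n)$ have a source $s$, one *D*-node $D$, *O*-nodes $o_0,\dots,o_{n-1}$, and *T*-nodes $t_1,t_2$ with demands $1$ and $2^n$. Its $3n+2$ arcs are $(s,D)$, $(s,t_2)$, and $(D,o_j)$, $(o_j,t_1)$, $(o_j,t_2)$ for each $j$. The ratio on $(D,o_j)$ is $2^j/(2^n-1)$.

**THEOREM 8.1 (A Single D-Node)** *For $n\ge10$, every linear reformulation of $G_0(n)$ with totally unimodular $M$ and no side constraints has size $\nu\ge2^{n/2}/(2n)$.*

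*Proof* Let $z$ be the flow on $(D,o_0)$, so that $(D,o_j)$ carries $2^jz$. Take a prime $p<2^n$ and write $p=\sum_{j\in S}2^j$. Require $o_j$ to send nothing to $t_2$ for $j\in S$, and nothing to $t_1$ for $j\notin S$. Exactly one exact flow satisfies these requirements. It has $z=1/p$, and it sends $2^n+1-(2^n-1)/p>0$ along $(s,t_2)$. This flow is a vertex of $P_0$, so by Lemma 3.1(i) it is the image of a vertex $y$ of $Q$.

By total unimodularity, each $y_a$ is a combination of the $b_i$ with coefficients $0,\pm1$. Write the $z$-coordinate of $\pi(y)$ as $\gamma_0+\sum_a\gamma_ay_a$. Then $1/p$ is a combination, with coefficients $0,\pm1$, of the at most $\nu^2+1$ fixed numbers $\gamma_0$ and $\gamma_ab_i$.

Let $\Pi$ be the number of primes below $2^n$. Different sets of primes have different sums of reciprocals, since the reduced denominator of such a sum is the product of the primes. Each sum is an integer combination of the fixed numbers with coefficients in $[-\Pi,\Pi]$. Thus

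$$2^\Pi\le(2\Pi+1)^{\nu^2+1}\le2^{(n+1)(\nu^2+1)}.$$

Chebyshev's estimate gives $\Pi\ge2^{n-1}/n$. So $\nu^2+1\ge2^{n-1}/(n(n+1))$, which implies the claim for $n\ge10$. ■

**THEOREM 8.2 (Hierarchy)** *Fix $r\ge1$. There is an infinite family of acyclic distribution networks, each with $r$ D-nodes, for which the following hold, where $m$ is the number of arcs.*

(i) *Every linear reformulation as an MNF network with fewer than $r$ C- and D-nodes in total has $2^{\Omega(m)}$ nodes and arcs in total.*

(ii) *If $r\ge2$, the same bound holds when only branching nodes are counted and up to $\varepsilon_rm$ arbitrary linear side constraints are allowed, where $\varepsilon_r>0$ depends only on $r$.*

(iii) *There is a linear reformulation as an ordinary network of size $2^{O(m)}$.*

*Proof* For $r=1$, take $G_0(n)$ and apply Lemma 2.1 and Theorem 8.1. For $r\ge2$, take $G_{r-1}(\Gamma)$ with $\Delta=1024$. Then $m=\Theta(r^2n)$ by (4.2), and Lemma 2.1 and Theorem 7.2 give (i) and (ii).

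For (iii), $P(G)$ is described by equations and $O(m)$ inequalities, so it has $2^{O(m)}$ vertices. Send one unit of flow through a network with one parallel route for each vertex, and let $\pi$ map each route to its vertex. ■

Fang and Qi [5] count the extra constraints of a distribution network by the number of output arcs of *D*-nodes minus the number of *D*-nodes. For a general MNF network, add the corresponding number for the input arcs of *C*-nodes, and call the total its *excess*.

**COROLLARY 8.3 (Extra Constraints)** *For infinitely many $q$, there is an acyclic distribution network with $O(q)$ arcs, excess $q$ and all ratios equal to $\frac12$, such that every linear reformulation as an MNF network of excess at most $q/2000$ has size $2^{\Omega(q)}$.*

*Proof* Take $G_1'(\Gamma)$ with $\Delta=1024$, so that $q=2(n-1)$. In the reformulation, keep one output of each *D*-node. Feed each other output arc from a new *S*-node, and impose its ratio by a side constraint. Treat *C*-nodes symmetrically, using new *T*-nodes. No branching node remains, and there are at most $n/1000$ side constraints. Apply Lemma 2.1 and Theorem 7.2. ■

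**COROLLARY 8.4 (Negative Cycles)** *Let $\Gamma$ be admissible. Suppose that a fixed digraph has arc lengths depending linearly on $c$. Suppose also that, for every $c>0$, it has no negative cycle exactly when $x^\circ$ is optimal in $G_1(\Gamma)$. Then it has at least $2^{n/150}$ nodes or arcs.*

*Proof* Its nonnegative circulations form an optimality test of type I(0) without side constraints. Apply Theorem 7.2. ■

## 9 FINAL REMARKS

We have shown that the number of distillation nodes gives a strict exponential hierarchy under linear reformulation. For the first question of [5], Corollary 8.4 rules out a small negative cycle criterion with lengths linear in the costs, already with two *D*-nodes. For the second, Theorem 7.2 rules out reaching the strongly polynomial algorithm of [3] through a small linear reformulation.

These results do not exclude a strongly polynomial algorithm that works directly, or a reduction whose network changes with the costs. Two questions about reformulations remain:

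(1) Can a single *D*-node always be eliminated at polynomial cost when gains are allowed? Theorem 8.1 does not cover gains, and it uses ratios with $n$ binary digits.

(2) Is there also an exponential separation between excess $q$ and excess $q-1$? Corollary 8.3 separates only $q$ from $q/2000$.
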